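# A Simple Near-Optimal Private Mechanism for Linear Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bhaskara, Dadush, Krishnaswamy and Talwar [BDKT12] proved that any $d$ linear queries can be answered in polynomial time, under pure differential privacy, with expected $\ell_2^2$ error within $O(\log^2 d)$ of the optimum. Their mechanism is recursive, and each level needs a convex body with bounded isotropic constant. We give a short proof of the same theorem that uses no recursion, no packing argument and no form of the slicing theorem.

The mechanism changes coordinates, takes the convex hull of the query body with a Euclidean ball, and adds $K$-norm noise once. Its error and the optimal error are both compared with a single number, a minimum Gaussian width. The upper bound follows from Santaló's inequality. The lower bound comes from differentiating the log-density of an arbitrary private noise.

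**Keywords:** Differential privacy, $K$-norm mechanism, Gaussian width

## 1. INTRODUCTION

A curator who publishes statistics about sensitive data must perturb them, and the amount of noise required depends on which statistics are asked for. It is therefore natural to look for an algorithm that reads a set of queries and adds nearly the least noise possible for those queries.

A database is a vector $x\in\mathbb R^n$, and distances between databases are measured in a norm $|\cdot|$, most often $\ell_1$. The queries form a nonzero $d\times n$ matrix $F$. We assume $d\ge2$, adding a zero row if necessary. A mechanism $M$ maps $x$ to a random estimate of $Fx$.

**Definition 1.1.** *$M$ is $\varepsilon$-differentially private if, for all $x,x'\in\mathbb R^n$ and all measurable $S\subseteq\mathbb R^d$,*
$$\Pr[M(x)\in S]\le e^{\varepsilon|x-x'|}\Pr[M(x')\in S].$$

**Error of a Mechanism.** Let $\mathrm{err}(M,F)=\sup_x\mathbb E\|M(x)-Fx\|_2^2$. Let $\mathrm{err}(F)$ be the infimum of this quantity over all $\varepsilon$-differentially private $M$.

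**Results.** We give a new proof of the main theorem of [BDKT12].

**Theorem 1.2.** *For every $F$ and every $\varepsilon>0$, there is a polynomial time $\varepsilon$-differentially private mechanism $M$ with*
$$\mathrm{err}(M,F)\le O(\log^2 d)\cdot\mathrm{err}(F).$$

Sections 3 and 4 contain the whole analysis of the approximation ratio. They rely on four textbook facts, stated in Section 2. Sections 5 and 6 establish the running time using standard optimization and sampling algorithms.

### A Note about the Model

The model is that of [HT10, BDKT12], and the norm $|\cdot|$ is arbitrary. For the running time, we assume that linear functions can be maximized over its unit ball in polynomial time, which is trivial for $\ell_1$. We compute with real numbers and allow exact draws from standard one-dimensional distributions. We do not assume exact sampling from convex bodies, or any condition on the rank or conditioning of $F$.

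### Open Problems

Theorem 4.1 bounds $\mathrm{err}(F)$ below by $W^2/\varepsilon^2$, where $W$ is our minimum width, up to a factor $O(\log^2d)$. Can this factor be reduced to $O(\log d)$? That would improve Theorem 1.2 with no change to the mechanism. We have also made no attempt to optimize the polynomial running time.

### Related Work

Hardt and Talwar [HT10] introduced the $K$-norm mechanism. They showed that a recursive version is an $O(\log^3d)$ approximation if the slicing conjecture holds. Bhaskara et al. [BDKT12] replaced the conjecture with a symmetric, algorithmic version of a theorem of Klartag [Kla06]. They also saved a logarithm by adding up packing bounds over orthogonal subspaces.

Klartag and Lehec [KL24] have since proved the slicing conjecture, using a bound of Guan; see [Bra26] for references to later proofs. The shortest earlier route to Theorem 1.2 that we know is to insert this theorem into [BDKT12]. That route rests on a deep result, and it still needs the recursion, the estimates for volumes of projections and the packing bounds. We use none of these. We keep one idea from [BDKT12], the reduction to oblivious noise, and reprove it as Lemma 4.2.

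Several other ideas have precedents.

- Optimizing over a change of coordinates is standard for Gaussian mechanisms; see [NT24]. Gaussian width appears in upper and lower bounds for approximate privacy [DNT14, KN17].
- Positioning a body by a Gaussian average and then applying Pisier's inequality is the classical route to the $MM^*$ estimate [FT79, Pis89]. Lemma 4.4 is a special case of Pisier's inequality, and we include its standard proof.
- Klartag [Kla05] combined a body in such a position with a ball to prove an isomorphic slicing theorem with a logarithmic loss.
- The closest work in outline is by Dadush, Nikolov, Talwar and Tomczak-Jaegermann [DNTT18]. They approximate vector balancing constants by a convex program involving a Gaussian average, and compare it with volume bounds.
- Section 6 repairs an approximate sampler by smoothing and mixing, in the spirit of [BV18, MV22, LWMW25].

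What we have not found in earlier work is the mechanism itself and the direct passage from private noise to a width bound.

### Techniques

Let $K$ be the image under $F$ of the unit ball of $|\cdot|$. The error of the $K$-norm mechanism is governed by the second moments of $K$. Bounding these moments by the volume of $K$ is the slicing problem.

We avoid the problem by taking the convex hull of $K$ with a ball whose radius is a constant times the mean width of $K$. By Santaló's inequality, the ball occupies three quarters of the hull. The hull therefore has the second moments of the ball, up to a constant.

For the lower bound, take any private noise, normalize its second moments, and add a standard Gaussian $G$. Consider the negative gradient of the log-density of the sum. Privacy says that this vector has bounded inner product with every point of $K$. A least squares computation says that it is well correlated with $G$. Pisier's argument then transfers the bound from the gradient to $G$, losing a factor $\log d$. This is the only step that loses more than a constant.

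## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and operator norms, and $B$ for the Euclidean unit ball of $\mathbb R^d$. The vectors $G,G'$ are standard Gaussians in $\mathbb R^d$, independent of each other and of everything else. The letter $C$ denotes absolute constants. Throughout, $K=\{Fx:|x|\le1\}$.

Let $T\subseteq\mathbb R^d$ be compact, convex and symmetric about the origin. Its support function, polar and Gaussian width are
$$h_T(y)=\max_{v\in T}\langle v,y\rangle,\qquad T^\circ=\{y:h_T(y)\le1\},\qquad w(T)=\mathbb E\,h_T(G).$$
For a symmetric convex body $L$, let $\Sigma(L)=\mathbb E\,UU^{\mathsf T}$, where $U$ is uniform in $L$.

**Definition 2.1.** *A random vector $X$ hides $T$ if $\Pr[X\in S+tv]\le e^{|t|}\Pr[X\in S]$ for all $v\in T$, $t\in\mathbb R$ and measurable $S$.*

The mechanism $x\mapsto Fx+X$ is $\varepsilon$-differentially private exactly when $X$ hides $K/\varepsilon$. If $X$ hides $T$, then $AX$ hides $AT$ for every invertible $A$. Adding an independent vector to $X$ preserves the property of hiding $T$.

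### 2.1 Convex Geometry

Both of the following facts are in [AGM15, Chapter 1].

**Fact 2.2 (Blaschke–Santaló).** *Every symmetric convex body $L$ satisfies $\mathrm{Vol}(L)\,\mathrm{Vol}(L^\circ)\le\mathrm{Vol}(B)^2$.*

**Fact 2.3 (Borell).** *Let $U$ be uniform in a convex body, and let $S$ be a symmetric convex set with $\Pr[U\in S]\ge2/3$. Then $\Pr[U\notin tS]\le2^{-t/2}$ for all $t\ge1$.*

### 2.2 Polynomials

**Fact 2.4 (Bernstein; see [BE95]).** *A real polynomial $q$ of degree at most $m$ satisfies $|q'(0)|\le 2m\max_{|t|\le1/2}|q(t)|$.*

**Fact 2.5 (Hermite expansion; see [OD14, Chapter 11]).** *Let $v,g:\mathbb R^d\to\mathbb R^d$ be square integrable for the Gaussian measure. Then, for $|t|\le1$,*
$$\mathbb E\big\langle v(G),\,g(tG+\sqrt{1-t^2}\,G')\big\rangle=\sum_{k\ge0}c_kt^k,$$
*where*
$$\sum_k|c_k|\le\big(\mathbb E\|v(G)\|^2\;\mathbb E\|g(G)\|^2\big)^{1/2},\qquad c_1=\mathbb E\langle v(G),JG\rangle\ \text{ with }\ J=\mathbb E\,g(G)G^{\mathsf T}.$$

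Here $c_k$ is the inner product of the degree $k$ Hermite components of $v$ and $g$.

## 3. THE MECHANISM

Define a set of symmetric positive definite matrices, and a width, by
$$\mathcal A=\{A\succ0:\ \mathrm{tr}(A^{-2})\le1,\ A\preceq\sqrt{2d}\,I\},\qquad W=\min_{A\in\mathcal A}w(AK).$$
The set $\mathcal A$ contains $\sqrt d\,I$, and all its members satisfy $A\succeq I$. It is compact, and it is convex because $\mathrm{tr}(A^{-2})$ is a convex function of $A\succ0$. The constraint $A\preceq\sqrt{2d}\,I$ matters only for the running time.

> **mechanism** $\mathsf{Hull}(F,x)$
>
> 1. Choose $A\in\mathcal A$ with $w(AK)=W$, and set $r=6W/\sqrt d$.
> 2. Let $L=\mathrm{conv}(AK\cup rB)$.
> 3. Let $X=RU$, where $R\sim\mathrm{Gamma}(d+1,1)$ and $U\sim\mathrm{Uniform}(L)$ are independent.
> 4. Return $Fx+\varepsilon^{-1}A^{-1}X$.

In this section we assume that Steps 1 and 3 are carried out exactly.

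### 3.1 Privacy Analysis

The vector $X$ is the $K$-norm noise of [HT10] for the body $L$. Let $\|\cdot\|_L$ be the norm with unit ball $L$. The density of $X$ at $y$ is
$$\int_{\|y\|_L}^\infty\frac{s^de^{-s}}{d!}\cdot\frac{ds}{s^d\,\mathrm{Vol}(L)}=\frac{e^{-\|y\|_L}}{d!\,\mathrm{Vol}(L)}.$$
By the triangle inequality, $X$ hides $L$, which contains $AK$. So $\varepsilon^{-1}A^{-1}X$ hides $K/\varepsilon$, and the mechanism is $\varepsilon$-differentially private.

### 3.2 Error Analysis

The following lemma replaces all bounds on isotropic constants.

**Lemma 3.1.** *If $r\ge6w(T)/\sqrt d>0$, then $L=\mathrm{conv}(T\cup rB)$ satisfies $\|\Sigma(L)\|\le Cr^2/d$.*

**Proof:** Let $V$ be uniform in $B$. The direction of $G$ is uniform and independent of its length, and $\mathbb E\|G\|\ge\mathbb E\|G\|_1/\sqrt d\ge\frac23\sqrt d$. Hence
$$\mathbb E\,h_T(V)\le \frac{w(T)}{\mathbb E\|G\|}\le \frac r4 .$$
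By Markov's inequality, $V/r\in T^\circ$ with probability at least $3/4$. Since $L^\circ=T^\circ\cap r^{-1}B$, this says that $\mathrm{Vol}(L^\circ)\ge\frac34\mathrm{Vol}(r^{-1}B)$. Fact 2.2 now gives
$$\mathrm{Vol}(rB)\ge\tfrac34\,\mathrm{Vol}(L).$$

Fix a unit vector $u$, and let $S=\{y:|\langle u,y\rangle|\le3r/\sqrt d\}$. As $\mathbb E\langle u,V\rangle^2\le1/d$, Chebyshev's inequality shows that $S$ contains at least $8/9$ of the volume of $rB$. It therefore contains at least $2/3$ of the volume of $L$.

By Fact 2.3, a uniform point $U$ of $L$ satisfies $\Pr[|\langle u,U\rangle|>3tr/\sqrt d]\le2^{-t/2}$ for $t\ge1$. Integrating gives $\mathbb E\langle u,U\rangle^2\le Cr^2/d$. ∎

Since $\mathrm{tr}(A^{-2})\le1$, any random vector $X$ satisfies
$$\mathbb E\|\varepsilon^{-1}A^{-1}X\|^2=\varepsilon^{-2}\,\mathrm{tr}\big(A^{-2}\,\mathbb E XX^{\mathsf T}\big)\le\varepsilon^{-2}\,\|\mathbb E XX^{\mathsf T}\|.\tag{1}$$
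In our mechanism, $\mathbb E XX^{\mathsf T}=(d+1)(d+2)\,\Sigma(L)$. Lemma 3.1 with $T=AK$ gives
$$\mathrm{err}(\mathsf{Hull},F)\le CW^2/\varepsilon^2.\tag{2}$$

## 4. A LOWER BOUND ON NOISE

Together with (2), the next theorem gives the ratio $O(\log^2d)$. Let $m=\lceil\log_2d\rceil$.

**Theorem 4.1.** $W\le23\,m\,\varepsilon\sqrt{\mathrm{err}(F)}$.

### 4.1 Oblivious noise

The first step is Theorem 4.3 of [BDKT12]. We use the construction given there.

**Lemma 4.2.** *If $M$ is $\varepsilon$-differentially private, then some random vector $X$ with $\mathbb E\|X\|^2\le\mathrm{err}(M,F)$ hides $K/(2\varepsilon)$.*

**Proof:** Draw $\xi\in\mathbb R^n$ with density $\pi(x)\propto e^{-\varepsilon|x|}$, and put $X=M(\xi)-F\xi$. The bound on $\mathbb E\|X\|^2$ is immediate. For any $y\in\mathbb R^n$,
$$\begin{aligned}\Pr[X\in S+Fy]&=\int\pi(x)\Pr[M(x)\in S+F(x+y)]\,dx\\&\le e^{2\varepsilon|y|}\int\pi(x+y)\Pr[M(x+y)\in S+F(x+y)]\,dx\\&=e^{2\varepsilon|y|}\Pr[X\in S].\qquad∎\end{aligned}$$

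### 4.2 From noise to width

We first turn private noise into a random point of the polar that is correlated with a Gaussian.

**Lemma 4.3.** *Suppose $X$ hides $T$ and $\mathbb E XX^{\mathsf T}\preceq I$. Let $Y=\mathbb E[G\mid X+G]$ and $J=\mathbb E\,YG^{\mathsf T}$. Then*

1. *$h_T(Y)\le1$ almost surely;*
2. *$J$ is symmetric and $J\succeq I/2$;*
3. *$T\subseteq\sqrt2B$.*

**Proof:** The vector $Z=X+G$ has the smooth positive density $p(z)=\mathbb E\,\varphi(z-X)$, where $\varphi$ is the Gaussian density. Since $\nabla\varphi(y)=-y\varphi(y)$, we have the familiar identity
$$-\nabla\log p(z)=\frac{\mathbb E[(z-X)\varphi(z-X)]}{p(z)}=\mathbb E[G\mid Z=z].$$
As $Z$ hides $T$, we have $|\log p(z+tv)-\log p(z)|\le|t|$ for all $v\in T$. Letting $t\to0$ proves (1).

Conditioning on $Z$ shows that $J=\mathbb E\,YY^{\mathsf T}$. Conditional expectation minimizes mean squared error, so $Y$ predicts $G$ at least as well as $Z/2$ does. Thus, for every unit vector $u$,
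$$1-u^{\mathsf T}Ju=\mathbb E\langle u,G-Y\rangle^2\le\mathbb E\langle u,G-Z/2\rangle^2=\tfrac14\,\mathbb E\langle u,G-X\rangle^2\le\tfrac12 .$$
This proves (2), which is an instance of the Cramér–Rao inequality.

Finally, every $v\in T$ satisfies $\|v\|^2/2\le v^{\mathsf T}Jv=\mathbb E\langle v,Y\rangle^2\le1$. ∎

Next comes Pisier's argument, which shows that the linear part of a bounded function of $G$ cannot be too large.

**Lemma 4.4.** *Let $T\subseteq\sqrt2B$. Suppose $g:\mathbb R^d\to\mathbb R^d$ satisfies $h_T(g(G))\le1$ almost surely and $\mathbb E\|g(G)\|^2\le d$. Then $J=\mathbb E\,g(G)G^{\mathsf T}$ satisfies $\mathbb E\,h_T(JG)\le4m$.*

**Proof:** Let $v(y)$ be the shortest point of $T$ that maximizes $\langle\cdot,Jy\rangle$. Let $c(t)=\sum_kc_kt^k$ be the series given by Fact 2.5 for $v$ and $g$. Then
$$c_1=\mathbb E\,h_T(JG)\qquad\text{and}\qquad\sum_k|c_k|\le\sqrt{2d}.$$
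Also $|c(t)|\le1$ for $|t|\le1$, because $v$ takes values in $T$ and $tG+\sqrt{1-t^2}\,G'$ is a standard Gaussian.

Let $q(t)=\sum_{k\le m}c_kt^k$. For $|t|\le1/2$,
$$|q(t)|\le1+2^{-m-1}\sqrt{2d}\le2 .$$
Fact 2.4 gives $c_1=q'(0)\le4m$. ∎

**Corollary 4.5.** *If $X$ hides $T$ and $\mathbb E XX^{\mathsf T}\preceq I$, then $w(T)\le8m$.*

**Proof:** Take $Y$ and $J$ from Lemma 4.3, and define $g(G)=\mathbb E[Y\mid G]$. Then $\mathbb E\,g(G)G^{\mathsf T}=J$. By Jensen's inequality, $h_T(g(G))\le1$ and $\mathbb E\|g(G)\|^2\le\mathbb E\|Y\|^2\le d$. So Lemma 4.4 applies.

Since $J\succeq I/2$, the vector $JG$ has the same law as $G/2+(J^2-I/4)^{1/2}G'$. Jensen's inequality over $G'$ gives $w(T)/2\le\mathbb E\,h_T(JG)\le4m$. ∎

**Proof of Theorem 4.1:** Let $\sigma>\sqrt{\mathrm{err}(F)}$. By Lemma 4.2, some $X$ with $\mathbb E\|X\|^2\le\sigma^2$ hides $K/(2\varepsilon)$. Define $A\succ0$ by
$$A^{-2}=\frac{\mathbb E XX^{\mathsf T}}{2\sigma^2}+\frac I{2d}.$$
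Then $A\in\mathcal A$. The vector $AX/(\sqrt2\sigma)$ has second moment matrix at most $I$, and it hides $AK/(2\sqrt2\,\varepsilon\sigma)$. By Corollary 4.5,
$$W\le w(AK)\le16\sqrt2\,m\,\varepsilon\sigma .$$
Now let $\sigma$ decrease to $\sqrt{\mathrm{err}(F)}$. ∎

## 5. CONSTRUCTING THE BODY $L$

Step 1 of the mechanism is a convex program, and stochastic gradient descent solves it accurately enough.

**Theorem 5.1 (see [NJLS09]).** *Let $f$ be convex on a compact convex set of diameter at most $D$. Suppose we can draw unbiased estimates of subgradients of $f$ with mean squared length at most $\Gamma^2$. After $N$ projected subgradient steps with step size $D/(\Gamma\sqrt N)$, the average iterate $A$ satisfies $\mathbb Ef(A)-\min f\le D\Gamma/\sqrt N$.*

**Lemma 5.2.** *In polynomial time we can generate $A\in\mathcal A$ and $r>0$ such that $L=\mathrm{conv}(AK\cup rB)$ always lies in $d^2rB$, and*
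$$\mathbb E\big[d^2\|\Sigma(L)\|+dr^2\big]\le CW^2 .$$

**Proof:** Scale $F$ so that $\max_ih_K(e_i)=1$. Then $K\subseteq\sqrt dB$, and $K$ contains a vector of length at least 1. For every $A\in\mathcal A$ it follows that
$$AK\subseteq\sqrt2\,dB,\qquad\mathbb E\,h_{AK}(G)^2\le2d^3,\qquad\tfrac12\le w(AK)\le\sqrt{2d^3}.\tag{3}$$

*The matrix.* Apply Theorem 5.1 to $f(A)=w(AK)=\mathbb E\,h_K(AG)$ on $\mathcal A$, with the Frobenius norm and $N=d^7$. If $v\in K$ maximizes $\langle v,AG\rangle$, then the symmetric part of $vG^{\mathsf T}$ is an unbiased subgradient. We may take $\Gamma=d$ and $D=\sqrt2\,d$. Projection onto $\mathcal A$ is an explicit convex program in the $d$ eigenvalues, solvable to exponential accuracy in polynomial time.

The excess $w(AK)-W$ has mean at most $\sqrt2\,d^{-3/2}$ and lies in $[0,\sqrt{2d^3}]$. Its second moment is thus at most 2. As $W\ge1/2$, we get $\mathbb E\,w(AK)^2\le CW^2$.

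*The radius.* Let $\bar w$ be the average of $d^7$ fresh samples of $h_{AK}(G)$, and set $r=6(\bar w+1)/\sqrt d$. Since $r\ge6/\sqrt d$, (3) gives $L\subseteq d^2rB$. Given $A$, the estimate $\bar w$ has mean $w(AK)$ and variance at most $2d^{-4}$. Hence $\mathbb E[dr^2]\le CW^2$.

If $\bar w+1\ge w(AK)$, then Lemma 3.1 gives $d^2\|\Sigma(L)\|\le Cdr^2$. By Chebyshev's inequality, the opposite event has probability at most $2d^{-4}$. On that event (3) gives $L\subseteq9dB$, so $d^2\|\Sigma(L)\|\le81d^4$. Its contribution to the expectation is at most $162\le CW^2$. ∎

## 6. SAMPLING THE NOISE

For Step 3 we use the hit-and-run walk [LV06], together with the equivalence of optimization and membership [GLS88].

**Theorem 6.1.** *Suppose linear functions can be maximized in polynomial time over a convex body $L$ with $B\subseteq L\subseteq\rho B$. Then a point of $\rho B$ whose law is within total variation distance $\delta$ of $\mathrm{Uniform}(L)$ can be generated with $\mathrm{poly}(d,\rho,\log(1/\delta))$ operations and maximizations.*

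### 6.1 An approximate sampler suffices

A small error in total variation can destroy pure privacy. We restore it by smoothing the sample and, with small probability, replacing it with much wider noise.

**Lemma 6.2.** *Let $L$ be a symmetric convex body with $rB\subseteq L\subseteq\rho rB$, accessed as in Theorem 6.1. With $\mathrm{poly}(d,\rho)$ operations and maximizations, we can generate a vector $X$ that hides $L$ and satisfies*
$$\|\mathbb E XX^{\mathsf T}\|\le C\big(d^2\|\Sigma(L)\|+dr^2\big).$$

**Proof:** By scaling, assume $r=1$. Set $\beta=\rho^{-2}$ and $\delta=\frac\beta4(4\rho)^{-d-1}$. Draw independently:

- $\tilde U$ from Theorem 6.1;
- $R\sim\mathrm{Gamma}(d+1,1)$;
- $\Lambda$ with density $\lambda(y)=ce^{-\|y\|}$, that is, a uniform direction with a $\mathrm{Gamma}(d,1)$ length.

Output $X=2\rho\Lambda$ with probability $\beta$, and $X=R\tilde U+\Lambda$ otherwise. The moment bound follows from
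$$\mathbb E\Lambda\Lambda^{\mathsf T}=(d+1)I,\qquad\|\mathbb E\tilde U\tilde U^{\mathsf T}\|\le\|\Sigma(L)\|+\delta\rho^2,\qquad\delta\rho^2\le1/d.$$

It remains to show that $X$ hides $L$. Let $\lambda_*$, $\tilde p$ and $p$ be the densities of $2\rho\Lambda$, $R\tilde U+\Lambda$ and $RU+\Lambda$, where $U$ is exactly uniform in $L$. Fix $v\in L$. These densities are Lipschitz, and the bounds on derivatives below hold almost everywhere. Since $RU$ hides $L$ and $\|v\|\le\rho$,
$$|\partial_vp|\le p,\qquad|\partial_v\lambda|\le\rho\lambda,\qquad|\partial_v\lambda_*|\le\lambda_*/2.$$

For $u\in\rho B$, put $k_u(y)=\mathbb E\,\lambda(y-Ru)$. Then $|\partial_vk_u|\le\rho k_u$. Using $\mathbb Ee^{R/2}=2^{d+1}$, we also have
$$k_u(y)\le c\,\mathbb Ee^{-\|y-Ru\|/(2\rho)}\le c\,e^{-\|y\|/(2\rho)}\,\mathbb Ee^{R/2}=2(4\rho)^d\lambda_*(y).$$
The densities $p$ and $\tilde p$ are the averages of $k_u$ over the laws of $U$ and $\tilde U$. These laws differ by a signed measure of total mass at most $2\delta$ in absolute value. Therefore
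$$|p-\tilde p|+|\partial_v(p-\tilde p)|\le2\delta(1+\rho)\cdot2(4\rho)^d\lambda_*\le\tfrac\beta2\lambda_* .$$
Combined with $|\partial_vp|\le p$, this gives $|\partial_v\tilde p|\le\tilde p+\frac\beta2\lambda_*$.

The density of $X$ is $f=(1-\beta)\tilde p+\beta\lambda_*$, and
$$|\partial_vf|\le(1-\beta)\tilde p+\tfrac\beta2\lambda_*+\tfrac\beta2\lambda_*=f.$$
Integrating along $v$ gives $f(y+tv)\le e^{|t|}f(y)$, so $X$ hides $L$. ∎

### 6.2 Putting things together

**Proof of Theorem 1.2:** Run $\mathsf{Hull}$ with Lemma 5.2 in place of Step 1, and with Lemma 6.2 for $\rho=d^2$ in place of Step 3. To maximize a linear function over $L$, maximize it over $AK$ and over $rB$ and keep the better point. The running time is therefore polynomial.

The pair $(A,r)$ is drawn without looking at $x$. For each of its values, the noise $\varepsilon^{-1}A^{-1}X$ hides $K/\varepsilon$. Hence the resulting mechanism $M$ is $\varepsilon$-differentially private.

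Apply inequality (1) and Lemma 6.2 conditionally on $(A,r)$, and then Lemma 5.2 and Theorem 4.1. This gives
$$\mathrm{err}(M,F)\le\frac C{\varepsilon^2}\,\mathbb E\big[d^2\|\Sigma(L)\|+dr^2\big]\le\frac{CW^2}{\varepsilon^2}\le C\log^2d\cdot\mathrm{err}(F).\qquad∎$$
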